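\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\hxi}{\widehat{\xi}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diag}{\mathrm{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\bf The Sparsity Needed for Root-$n$ Inference in Generalized Linear Models with $p<n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $p/n$ stays below one, least squares gives root-$n$ confidence intervals in a linear model, however dense the coefficients are. For generalized linear models (GLMs) with a general design, the theory of de-biased lasso stops at about $\sqrt n$ non-zero coefficients. We locate the actual limit. First, we extend the refined de-biased lasso of Xia, Nan and Li to arbitrary order by inverting Hessian matrices with blocks of observations left out. Every linear combination of the resulting estimates is root-$n$ consistent and asymptotically normal. This holds for any limit of $p/n$ below one, an unknown sub-Gaussian design, a dense inverse information matrix, and $n^{1-a}$ non-zero coefficients for any $a>0$. Second, we show that the polynomial saving is necessary once $p/n$ exceeds an explicit constant, which is below one for integer-valued responses. In particular, in logistic regression with $p/n\to\kappa\in(1/2,1)$, honest root-$n$ intervals exist over $s$-sparse models if and only if $\limsup \log s/\log n<1$. If sufficiently rare outcomes are allowed, the same criterion holds in logistic and Poisson regression for every $\kappa\in(0,1)$.
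\end{abstract}

\section{Introduction}

Candidate gene studies regress a disease outcome on many genetic variants at once. The number of covariates $p$ is then often below the sample size $n$, yet a substantial fraction of it. In the lung cancer data of \citet{xia2020}, one logistic model has 107 predictors for 297 non-smokers, and maximum likelihood breaks down. Complex traits may also be influenced by many variants, each with a small effect. An analyst therefore needs to know how many non-zero coefficients, $s$, a valid confidence interval can tolerate.

Existing answers come from three lines of work. Likelihood theory for general designs needs roughly $p^2\ll n$ \citep{portnoy1988}, which the jackknife relaxes to $p^{3/2}\ll n$ \citep{lin2024}. Proportional asymptotics allow $p\asymp n$ without sparsity, but rely on Gaussian covariates or closely related structure \citep{sur2019,chen2024}. De-biased lasso \citep{zhang2014,vdg2014,javanmard2014} allows much larger $p$ if $s\ll\sqrt n$, up to logarithmic factors. Its first versions for GLMs also assumed a sparse inverse information matrix \citep{vdg2014,ning2017}. Later versions removed that assumption but kept the restriction on $s$ \citep{guo2021,cai2023,vazquez2023}. The restriction is known to be necessary when $p$ is polynomially larger than $s^2$ \citep{cai2017,cai2023}. These lower bounds say nothing about $\sqrt n\ll s\le p<n$.

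For $p<n$, \citet{xia2020} proposed a refined de-biased lasso that inverts the full sample Hessian. In a linear model this is least squares, so it needs no sparsity at all. In a GLM it leaves a nonlinear bias term, which those authors regarded as unrecoverable because it involves the unknown coefficients. Their latest theory assumes $p^2/n\to0$ and $s\log(p)\sqrt{p/n}\to0$ \citep{xia2021}.

How close, then, can a GLM come to least squares? We show that the nonlinear bias can be estimated to any fixed order from a sample only slightly larger than $p$. This gives root-$n$ inference for all contrasts when $s\le n^{1-a}$, for any $a>0$ (Theorem \ref{thm:upper}). We then show that, for discrete responses and $p/n$ above an explicit constant, no method can handle $s=n^{1-o(1)}$ (Theorem \ref{thm:lower}). Together these give a necessary and sufficient condition (Corollary \ref{cor}).

Several earlier ideas enter the proofs. Estimating successive Taylor terms underlies higher-order influence functions \citep{robins2008} and recent work on smooth functionals \citep{koltchinskii2023,chang2026}. A common device there is to multiply estimates from disjoint subsamples, which does not suffice here because each subsample would need at least $p$ observations. We instead iterate the leave-out identity used for quadratic forms in linear models by \citet{kline2020} and \citet{anatolyev2023}. The lower bound starts from the device of \citet{cai2017}, who correlate the covariate of interest with a hidden sparse direction. We add further hidden directions that imitate approximate message passing \citep{donoho2009,bayati2011}. We analyze that algorithm by a tree expansion in the spirit of \citet{bayati2015}, simplified by color coding \citep{alon1995}.

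Section 2 sets up the model. Section 3 presents the estimator and its asymptotic distribution, and Section 4 the impossibility result. Section 5 discusses their scope. All proofs are in the Appendix.

\section{Background}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_0$ for the number of non-zero entries, and $\circ$ for the entrywise product. Products of vectors and scalar functions of vectors are taken entrywise. Let $[t]_L=\max\{-L,\min(t,L)\}$. For a random vector $x$, let $\|x\|_{\psi_2}=\sup_{\|v\|=1}\sup_{r\ge1}r^{-1/2}(\E|x^Tv|^r)^{1/r}$. Constants $c,C$ are positive and free of $n$, and $U\prec V$ means $U\le V(\log n)^C$ for large $n$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability smaller than any power of $1/n$.

\subsection{Generalized linear models}

We observe i.i.d.\ copies $(y_i,x_i)$, $i\le n$, of $(y,x)\in\mR\times\mR^p$, and $X$ is the matrix with rows $x_i^T$. Given $x$, the response has law $P_{x^T\xi^0}$, where
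\[
P_\eta(dy)=\exp\{y\eta-b(\eta)\}\,\nu(dy).
\]
The function $b$ is known and finite on $\mR$, and $\nu$ is not a point mass. Thus $b$ is smooth and $b''>0$. Logistic, Poisson and unit-variance Gaussian regression are included. If there is an intercept, we count it in $p$ and write $x=(1,\widetilde x^T)^T$ and $\xi^0=(\beta_0,\beta_1,\dots,\beta_{p-1})^T$. The law of $x$ is unknown and may change with $n$.

\subsection{De-biased lasso}

Let $\hxi$ minimize the average of $b(x_i^T\xi)-y_ix_i^T\xi$ plus $\lambda\|\xi\|_1$, and let $h=\xi^0-\hxi$. With $H=X^T\diag\{b''(X\hxi)\}X$, the refined de-biased lasso is $\widetilde b=\hxi+H^{-1}X^T\{y-b'(X\hxi)\}$. A Taylor expansion gives
\begin{equation}\label{eq:decomp}
\widetilde b-\xi^0=H^{-1}X^T\{y-b'(X\xi^0)\}+H^{-1}X^T\Big\{\sum_{m=2}^k\frac{b^{(m+1)}(X\hxi)}{m!}\circ(Xh)^m+\text{remainder}\Big\}.
\end{equation}
The second term can be of order $\|h\|^2$, which is typically $s\log(p)/n$. This is the source of the condition $s\ll\sqrt n$.

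\section{The ``$p<n$, polynomially sparse'' scenario}

\subsection{A de-biased lasso of order $k$}

Split the sample into blocks $0,1,\dots,B$ whose sizes differ by at most one, with $B$ fixed. Compute $\hxi$ from block 0. For block $l\ge1$, with data $(y_l,X_l)$, put
\[
e_l=y_l-b'(X_l\hxi),\qquad c_{l,m}=b^{(m+1)}(X_l\hxi)/m!.
\]
For $S\subset\{1,\dots,B\}$ and $l\notin S$, define
\[
H_S=\sum_{l'\in\{1,\dots,B\}\setminus S}X_{l'}^T\diag(c_{l',1})X_{l'},\qquad \bM_{S,l}=(B-|S|)H_S^{-1}X_l^T,
\]
using a pseudo-inverse if necessary. If $H_S$ is invertible and $l$ is uniform on $\{1,\dots,B\}\setminus S$, then
\begin{equation}\label{eq:key}
\E_l\,\bM_{S,l}(c_{l,1}\circ X_lh)=h.
\end{equation}
So $\bM_{S,l}e_l$ is unbiased for $h$ to first order. It uses the covariates of all remaining blocks, but the responses of only one. Hence the step can be repeated many times with fresh responses, and the results can be multiplied to estimate the powers in (\ref{eq:decomp}).

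The following routine does this. All of its calls share one set $S$ of used blocks, initially empty.

\medskip
\noindent\textsc{Draw}$(k)$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Choose $l$ uniformly from $\{1,\dots,B\}\setminus S$. Set $\bM=\bM_{S,l}$, then add $l$ to $S$.
\item For $m=2,\dots,k$ and $j=1,\dots,m$ in turn, let $h_{m,j}$ be the output of \textsc{Draw}$(k-1)$.
\item Return $\bM\{e_l-\sum_{m=2}^kc_{l,m}\circ X_lh_{m,1}\circ\cdots\circ X_lh_{m,m}\}$.
\end{enumerate}

A run uses $N_k$ blocks, where $N_1=1$ and $N_k=1+\{k(k+1)/2-1\}N_{k-1}$. Let $U(e)$ be the average of the output over the random choices, viewed as a function of $e=(e_1,\dots,e_B)$. The \emph{de-biased lasso of order $k$} is
\[
\widetilde b_k=\hxi+U(e).
\]
Here $\widetilde b_1$ is the refined de-biased lasso with a held-out initial estimate, and
\[
\widetilde b_2=\widetilde b_1-\frac{(B-3)!}{B!}\sum_{l,l',l''\text{ distinct}}\bM_{\emptyset,l}\big\{c_{l,2}\circ X_l\bM_{\{l\},l'}e_{l'}\circ X_l\bM_{\{l,l'\},l''}e_{l''}\big\}.
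\]

No block is used twice in a run, so $U$ is affine in each individual residual. For a unit vector $\alpha_n$, let $a_I$ be the coefficient in $\alpha_n^TU(e)$ of the product of the residuals of the observations in $I$. Define
\begin{equation}\label{eq:sigma}
\widehat\sigma^2=n\sum_Ia_I^2\prod_{i\in I}b''(x_i^T\hxi).
\end{equation}
This is the variance of $\sqrt n\,\alpha_n^TU$ when the residuals are replaced by independent $N(0,b''(x_i^T\hxi))$ variables. For fixed $k$ and $B$, both $\widetilde b_k$ and $\widehat\sigma^2$ can be computed in polynomial time.

\subsection{Theoretical results}

We use the following conditions, with positive constants $K,R,c_0$ and $\tau<1$.
\begin{itemize}\setlength{\itemindent}{15pt}
\item[(C1)] $\|x\|_{\psi_2}\le K$ and $\lambda_{\min}(\E xx^T)\ge1/K$.
\item[(C2)] With probability tending to one, $\lambda_{\min}(\sum_{i\in I}x_ix_i^T)\ge c_0n$ for all $I\subset\{1,\dots,n\}$ with $|I|\ge(1-\tau)n$.
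\item[(C3)] $\|\xi^0\|\le R$. Moreover, either the model is logistic or $|x^T\xi^0|\le R$ almost surely.
\end{itemize}
Condition (C2) says that least squares stays well conditioned after a small fraction of the sample is deleted. By Lemma \ref{lem:ball}, it follows from (C1) whenever $\limsup p/n<1$ and
\begin{equation}\label{eq:ball}
P(|x^Tv|\le t)\le Kt\quad\text{for all }t>0\text{ and }\|v\|=1.
\end{equation}
It also covers discrete designs. For instance, it holds when $\limsup p/n<1$ and $x$ is a well-conditioned linear image of i.i.d.\ standardized sub-Gaussian variables, by Theorem 1.1 of \citet{rudelson2009} and a union bound over $I$.

\begin{theorem}\label{thm:upper}
Assume (C1)--(C3). Fix $a>0$ and integers $k\ge1$ and $B$ with $(k+1)a>1$ and $B\ge4(N_k+1)/\tau$. Let $\hxi$ be any estimator based on block 0 such that $P(\|\hxi-\xi^0\|^2\le n^{-a})\to1$. The lasso with $\lambda=\log(n)/\sqrt n$ qualifies if $\|\xi^0\|_1=O(n^{1/2-a'})$ for some $a'>a$. Then, for all deterministic unit vectors $\alpha_n$,
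\[
\frac{\sqrt n\,\alpha_n^T(\widetilde b_k-\xi^0)}{\widehat\sigma}\overset{d}{\to}N(0,1).
\]
Moreover, with probability tending to one, $c\le\widehat\sigma^2\le C$ and
\begin{equation}\label{eq:var}
0\le\widehat\sigma^2-n\alpha_n^TH_\emptyset^{-1}\alpha_n\le C(p+\log^2n)/n.
\end{equation}
\end{theorem}

With $z_{r/2}$ the upper $r/2$ normal quantile, the interval $\alpha_n^T\widetilde b_k\pm z_{r/2}\widehat\sigma/\sqrt n$ has asymptotic coverage $1-r$. The theorem applies along every sequence of models satisfying its conditions, so the coverage is uniform.

\begin{remark}
Since $\|\xi^0\|_1\le R\sqrt s$, every sparsity level with $\limsup\log s/\log n<1$ is covered by some fixed order $k$. Exact zeros are not needed. If $\hxi$ attains the usual squared error $s\log(p)/n$ \citep{negahban2012}, order $k$ reaches every sparsity exponent below $k/(k+1)$. The familiar exponent $1/2$ is thus the first term of the sequence $1/2,2/3,3/4,\dots$.
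\end{remark}

\begin{remark}
Taking $s=p$ gives root-$n$ inference without sparsity whenever $\limsup\log p/\log n<1$. For GLMs, this improves the exponent $2/3$ of \citet{lin2024}. By (\ref{eq:var}), the higher-order corrections add no asymptotic variance when $p/n\to0$.
\end{remark}

\begin{remark}
The theorem covers logistic regression with Gaussian covariates and $p/n\to\kappa\in(1/2,1)$. In that range the maximum likelihood estimator fails to exist with probability tending to one \citep{candes2020}.
\end{remark}

\section{The ``$p<n$, nearly dense'' scenario}

\subsection{Why discrete responses behave differently}\label{sec:why}

We begin with an informal account. Let $u$ be the covariate of interest, and let $z$ collect the others, with data matrix $Z$. A small coefficient $t$ on $u$ shifts the mean of $u$ given $(z,y)$ by about $ty$. Since the design is unknown, it can contribute an opposite shift $-tF_V(z)$, where $V$ denotes hidden parameters. What remains visible is $t$ times the posterior mean of $y_i-F_V(z_i)$.

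The posterior of $V$ depends on the responses only through the sufficient statistic $Z^Ty$. So the effect can be concealed only to the extent that $y$ can be reconstructed from $Z^Ty$. A Gaussian vector cannot be recovered from fewer than $n$ linear equations, which is why least squares works. A discrete vector can. The proof finds designs with i.i.d.\ rows, and sparse coefficients, whose posterior mean carries out the reconstruction.

\subsection{Theoretical results}

For independent $Y\sim P_{\beta_0}$ and $G\sim N(0,1)$, define
\[
\kappa^*(\beta_0)=\sup_{v>0}\ v^{-1}\,\E\,\Var(Y\mid Y+\sqrt v\,G).
\]
This is the sampling ratio above which the state evolution of approximate message passing predicts recovery of a vector with i.i.d.\ $P_{\beta_0}$ entries from noiseless Gaussian measurements.

\begin{theorem}\label{thm:lower}
Fix $\beta_0\in\mR$ and suppose $p/n\to\kappa\in(\kappa^*(\beta_0),\infty)$. For every $t_0>0$ and $\delta\in(0,1)$ there is $c>0$ such that, for all large $n$, there are priors $\Pi_0$ and $\Pi_1$ on GLMs with intercept $\beta_0$ that have the following properties.
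\begin{itemize}
\item[(i)] The coefficient $\beta_1$ equals $0$ under $\Pi_0$ and $t_0/\sqrt n$ under $\Pi_1$.
\item[(ii)] Under both priors, $\|\xi^0\|_0\le n^{1-c}$, $\|\xi^0\|\le|\beta_0|+\delta$, and $|x^T\xi^0-\beta_0|\le\delta$ almost surely. The density of $\widetilde x$ is at most $1+\delta$ times the $N(0,I)$ density.
\item[(iii)] The two mixture distributions of $\{(y_i,x_i)\}_{i\le n}$ are within $\delta$ in total variation.
\end{itemize}
\end{theorem}

Let $\mathcal M_n(s)$ be the class of models with an intercept that satisfy (C1), (C3), (\ref{eq:ball}) and $\|\xi^0\|_0\le s$. We take $K$ to exceed a sufficiently large absolute constant. Fix $r\in(0,1/2)$. Intervals for $\beta_1$ are called \emph{honest and root-$n$} if, uniformly over $\mathcal M_n(s_n)$, their coverage is at least $1-r-o(1)$ and their length is $O_P(n^{-1/2})$.

\begin{corollary}\label{cor}
Suppose $p/n\to\kappa$, where $\kappa^*(\beta_0)<\kappa<1$ for some $|\beta_0|<R$. Then honest root-$n$ intervals exist over $\mathcal M_n(s_n)$ if and only if
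\[
\limsup_{n\to\infty}\frac{\log s_n}{\log n}<1.
\]
\end{corollary}

\begin{remark}
Simple estimators of $Y$ from $Y+\sqrt vG$ give upper bounds on $\kappa^*$.
\begin{itemize}
\item[(a)] For binary $Y$, projection onto $[0,1]$ has risk at most $v/2$, so $\kappa^*\le1/2$. The corollary therefore applies to logistic regression for all $\kappa\in(1/2,1)$ and $R>0$.
\item[(b)] For integer-valued $Y$, rounding has risk $o(v)$ as $v\to0$. The best linear estimator has risk $v\Var(Y)/\{\Var(Y)+v\}$. Hence $\kappa^*<1$.
\item[(c)] Soft thresholding at $w\sqrt v$ gives $\kappa^*\le(1+w^2)P(Y\ne0)+\E(|G|-w)_+^2$ for each $w>0$. In logistic and Poisson regression, it follows that $\kappa^*(\beta_0)\to0$ as $\beta_0\to-\infty$. The corollary then applies to any $\kappa\in(0,1)$ once $R$ is large enough.
\end{itemize}
For Gaussian $Y$ we have $\kappa^*=1$, as the validity of least squares requires.
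\end{remark}

\section{Discussion}

For $p<n$, neither a dense inverse information matrix nor sparsity above $\sqrt n$ prevents root-$n$ inference in a GLM. The nonlinear bias left by the refined de-biased lasso can be removed whenever the initial estimate converges at a polynomial rate. Mere consistency is not enough. For example, when $s=n/\log^{10}n$ the lasso is consistent by Lemma \ref{lem:lasso}, yet no honest root-$n$ interval exists in the range of Corollary \ref{cor}.

These results are asymptotic, and we report no numerical study. The number of blocks and the variance bound grow quickly with $k$, so only low orders are plausible in applications. Theorem \ref{thm:lower} shows that the variance must indeed diverge as the sparsity exponent approaches one when $\kappa>\kappa^*$, but we do not claim that $\widetilde b_k$ has the smallest possible variance. For $\kappa\le\kappa^*$ we prove sufficiency only.

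\appendix
\section*{Appendix: Lemmas and Proofs}

Lemmas \ref{lem:ball}--\ref{lem:clt} concern Theorem \ref{thm:upper}, and Lemmas \ref{lem:decoder}--\ref{lem:post} concern Theorem \ref{thm:lower}. We use the following standard facts about i.i.d.\ sub-Gaussian rows with $p=O(n)$; see \citet{vershynin2010}. With overwhelming probability, $\|X\|\le C\sqrt n$ and $\max_i\|x_i\|^2\le C(p+\log^2n)$. If $v$ is independent of $x_i$, then $|x_i^Tv|\le\|v\|\log n$ w.o.p. We also use Schur's inequality for positive semidefinite matrices:
\begin{equation}\label{eq:schur}
\|\Gamma\circ\Gamma'\|\le\|\Gamma\|\max_i\Gamma'_{ii}.
\end{equation}

\begin{lemma}\label{lem:ball}
If $p\le\kappa n$ with $\kappa<1$, then (C1) and (\ref{eq:ball}) imply (C2) with $\tau=(1-\kappa)/2$.
\end{lemma}

\begin{proof}
For a unit vector $v$, (\ref{eq:ball}) gives $\E\exp\{-(x^Tv)^2/t^2\}\le Kt$. Let $X_I$ consist of the rows in $I$, where $|I|\ge(1-\tau)n$. For $t\le1/K$, Markov's inequality gives $P(\|X_Iv\|\le t\sqrt n)\le e^n(Kt)^{(1-\tau)n}$. Take a union bound over at most $2^n$ sets $I$ and a $t/(2C)$-net of the sphere of size at most $(6C/t)^{\kappa n}$. Since $1-\tau>\kappa$, the total is at most $e^{-n}$ for a small constant $t$. Together with $\|X\|\le C\sqrt n$, this gives (C2) with $c_0=t^2/4$.
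\end{proof}

\begin{lemma}\label{lem:lasso}
Assume (C1), (C3) and $p\le n$. With probability tending to one, the lasso from block 0 with $\lambda=\log(n)/\sqrt n$ satisfies $\min(\|h\|^2,1)\le C\lambda\|\xi^0\|_1$.
\end{lemma}

\begin{proof}
Let $\bP_0$ denote the average over block 0, and put $\eta=x^T\xi^0$. By (C3), $y-b'(\eta)$ is uniformly sub-exponential given $x$. Bernstein's inequality gives $\|\bP_0x\{y-b'(\eta)\}\|_\infty\le\lambda/2$ with probability tending to one. Comparing the lasso objective at $\hxi=\xi^0+v$ and at $\xi^0$ then yields
\[
\bP_0\{b(\eta+x^Tv)-b(\eta)-b'(\eta)x^Tv\}+\tfrac\lambda2\|v\|_1\le2\lambda\|\xi^0\|_1.
\]
For fixed $T$, the expression in braces is at least $c_Tg_v$, where $g_v=\min\{(x^Tv)^2,1\}1(|\eta|\le T)$. By (C1) and the Paley--Zygmund inequality, $\E g_v\ge c\min(\|v\|^2,1)$ for every fixed $v$, if $T$ is large. Symmetrization and contraction give
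\[
\E\sup_{\|v\|_1\le4\|\xi^0\|_1}|\bP_0g_v-\E g_v|\le C\|\xi^0\|_1\sqrt{\log(n)/n}=o(\lambda)\|\xi^0\|_1.
\]
Markov's inequality completes the proof.
\end{proof}

In the next three lemmas, assume the conditions of Theorem \ref{thm:upper}. Condition on block 0, with $\|h\|\le\rho:=n^{-a/2}$. With probability tending to one, $\|X\|\le C\sqrt n$, $\|X_lh\|_\infty\le\rho\log n$ for all $l\ge1$, and the event in (C2) holds. By (C3), the vectors $c_{l,m}$, $m\le k$, are then bounded entrywise.

Since $\|X\hxi\|^2\le Cn$, all but $\tau n/4$ rows have $|x_i^T\hxi|\le C$, and hence $b''(x_i^T\hxi)\ge c$. Any $N_k+1$ blocks contain at most $\tau n/2$ rows. Thus (C2) gives
\begin{equation}\label{eq:norms}
\|H_S^{-1}\|\le C/n,\qquad\|\bM_{S,l}\|\le C/\sqrt n\qquad(|S|\le N_k).
\end{equation}
The first bound persists if one more row is deleted. We work on these events.

Let $\bar e_l=b'(X_l\xi^0)-b'(X_l\hxi)$ and $e_l^\circ=e_l-\bar e_l$. Given $X$, the entries of $e^\circ$ are independent and centered, with bounded moments of every order.

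Multiplying out \textsc{Draw} writes $U$ as a linear combination, with coefficients free of $n$, of boundedly many \emph{tree terms}. A tree term is either a leaf $\bM_{S,l}e_l$ or has the form
\begin{equation}\label{eq:tree}
t=\bM_{S,l}(c_{l,m}\circ X_lt_1\circ\cdots\circ X_lt_m),\qquad m\ge2,
\end{equation}
where the children $t_j$ are tree terms. Different nodes use different blocks. The children in (\ref{eq:tree}) do not involve block $l$ at all, because $l$ enters $S$ before they are formed.

\begin{lemma}\label{lem:bias}
With probability tending to one, $\|U(\bar e)-h\|\prec\rho^{k+1}$. Moreover, every child in (\ref{eq:tree}), evaluated at $\bar e$, satisfies $\|X_lt_j\|_\infty\prec\rho$.
\end{lemma}

\begin{proof}
Run \textsc{Draw} with $\bar e$ in place of $e$. Let $h+\Delta_{k',S}$ be the average output of a call \textsc{Draw}$(k')$ that starts from $S$. This average is a function of $\{X_{l'}:l'\notin S\}$. So are the output of the call and its tree terms, for each fixed sequence of choices. There are boundedly many such vectors $v$, including the $\Delta_{k',S}$. By independence, w.o.p.\ all of them satisfy $\|X_lv\|_\infty\le\|v\|\log n$ for $l\in S$.

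By (\ref{eq:norms}), $\|\bM_{S,l}f\|\le C\|f\|_\infty$. Also $\|\bar e_l\|_\infty\prec\rho$. Induction shows that all outputs and tree terms have norm $\prec\rho$, which gives the second claim.

We show that $\|\Delta_{k',S}\|\prec\rho^{k'+1}$ by induction on $k'$. Put $d=X_lh$. Taylor's theorem gives
\[
\Big\|\bar e_l-c_{l,1}\circ d-\sum_{m=2}^{k'}c_{l,m}\circ d^m\Big\|_\infty\prec\rho^{k'+1}.
\]
By (\ref{eq:key}), the term $c_{l,1}\circ d$ contributes exactly $h$ to the average output. This settles $k'=1$. For $2\le m\le k'$, write
\[
\prod_{j=1}^mX_lh_{m,j}-d^m=\sum_{j=1}^m\Big(\prod_{j'<j}X_lh_{m,j'}\Big)\circ X_l(h_{m,j}-h)\circ d^{m-j}.
\]
Given all choices made before the call for $h_{m,j}$, the mean of $h_{m,j}-h$ is $\Delta_{k'-1,S'}$ for some $S'\ni l$. So, given $l$, the mean of each summand has sup-norm $\prec\rho^{m-1}\rho^{k'}\le\rho^{k'+1}$. Applying $\bM_{S,l}$ and averaging over $l$ completes the induction.
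\end{proof}

\begin{lemma}\label{lem:var}
Fix $X$ in the preceding events. In a tree term $t$, let each leaf receive either $\bar e_l$ or noise, where the noise entries are independent and centered with bounded variances. Suppose at least one leaf receives noise. Then $\E t=0$ and $\|\Cov(t)\|\le C/n$. If some leaf receives $\bar e_l$, then $\|\Cov(t)\|\prec\rho^2/n$. If all leaves receive noise and $t$ is not a leaf, then $\|\Cov(t)\|\le C(p+\log^2n)/n^2$.
\end{lemma}

\begin{proof}
The mean is zero because $t$ is linear in each leaf. For a leaf, the bound follows from (\ref{eq:norms}). In (\ref{eq:tree}) the children are independent, so
\[
\|\Cov(t)\|\le\frac Cn\|\Gamma_1\circ\cdots\circ\Gamma_m\|,\qquad\Gamma_j=X_l\,\E(t_jt_j^T)X_l^T.
\]
By induction, $\|\Gamma_j\|\le C$ for a child that contains noise, and $\|\Gamma_j\|\prec\rho^2$ for a child with both kinds of leaves. A child without noise has $\max_i(\Gamma_j)_{ii}\prec\rho^2$ by Lemma \ref{lem:bias}. Now (\ref{eq:schur}) gives the first two bounds. For the third, use $(\Gamma_2)_{ii}\le C\|x_i\|^2/n$.
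\end{proof}

\begin{lemma}\label{lem:clt}
Let $W=\sqrt n\,\alpha_n^TU$ and $\sigma^2=\Var\{W(e^\circ)\mid X\}$. If $\sigma^2\ge c$ with probability tending to one, then $W(e^\circ)/\sigma\overset d\to N(0,1)$.
\end{lemma}

\begin{proof}
We first bound the derivatives of $\sqrt n\,\alpha_n^Tt$ for one tree term $t$. At a node $v$, let $\bM_v,X_v,c_v$ be the quantities in (\ref{eq:tree}), and let $f_v$ be the vector to which $\bM_v$ is applied. For a child $w$ of $v$, put $P_w=X_v\bM_w$. Then $\|P_w\|\le C$ and $f_v=c_v\circ\prod_wP_wf_w$. Let $g_v$ be the gradient of $\sqrt n\,\alpha_n^Tt$ with respect to $f_v$. It depends only on leaves outside the subtree at $v$, and
\[
g_w=P_w^T\Big(g_v\circ c_v\circ\prod_{w'\ne w}P_{w'}f_{w'}\Big).
\]

At the root, $g_v$ has entries $B\sqrt n\,x_i^TH_\emptyset^{-1}\alpha_n$. Let $H_{-i}$ be $H_\emptyset$ without row $i$. The Sherman--Morrison formula and independence give $|x_i^TH_\emptyset^{-1}\alpha_n|\le|x_i^TH_{-i}^{-1}\alpha_n|\prec1/n$ for all $i$, with probability tending to one. Fix $X$ in this event too.

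Take standard normal inputs. Lemma \ref{lem:var} gives $\|\Cov(P_wf_w)\|\le C$. Every child $w$ has a sibling, and the factors in the formula for $g_w$ are independent. So (\ref{eq:schur}) yields $\|\E g_wg_w^T\|\le C\max_i\E g_{v,i}^2$. By induction, $\max_i\E g_{v,i}^2\prec1/n$ at every node.

Now take any independent centered inputs with bounded moments. Consider a polynomial of bounded degree that is affine in each input. By Burkholder's inequality and induction on the degree, its $L^r$ norm is at most $C_r$ times the Euclidean norm of its coefficients. The latter is its $L^2$ norm under standard normal inputs. Hence, in every $L^r$,
\[
\|P_wf_w\|_\infty\le n^{o(1)},\qquad\|g_v\|_\infty\le n^{-1/2+o(1)}.
\]

The Hessian of $\sqrt n\,\alpha_n^Tt$ has a zero block for each single leaf. For two leaves whose paths split at $v$ into children $w$ and $w'$, the block is
\[
J^T\diag\Big(g_v\circ c_v\circ\prod_{w''\ne w,w'}P_{w''}f_{w''}\Big)J'.
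\]
Here $J$ and $J'$ are the Jacobians of $P_wf_w$ and $P_{w'}f_{w'}$ with respect to the two leaves. Each is a product of boundedly many matrices $P$, $\diag(c)$ and $\diag(Pf)$. Summing over tree terms gives
\[
\max_i\E|\partial_iW|^4\le n^{-2+o(1)},\qquad\E\|\nabla W\|^4\le n^{o(1)},\qquad\E\|\nabla^2W\|^4\le n^{-2+o(1)}.
\]

Replace the entries of $e^\circ$, one at a time, by normal variables with the same variances. Since $W$ is affine in each entry, this changes $\E\varphi(W)$ by at most $C\|\varphi'''\|_\infty\sum_i\E|\partial_iW|^3\le\|\varphi'''\|_\infty n^{-1/2+o(1)}$.

Finally, we use Theorem 2.2 of \citet{chatterjee2009}. It states that a smooth function $W$ of a standard normal vector, with variance $\sigma^2$, is within total variation distance $2\sqrt5\,\sigma^{-2}(\E\|\nabla W\|^4\,\E\|\nabla^2W\|^4)^{1/4}$ of the normal law with the same mean and variance. Rescaling the inputs by their bounded standard deviations preserves our estimates, so this distance is $n^{-1/2+o(1)}$.
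\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
The statement about the lasso follows from Lemma \ref{lem:lasso}. Substitute $e=\bar e+e^\circ$ in every tree term. The terms without noise sum to $U(\bar e)$, and $\sqrt n\|U(\bar e)-h\|\prec n^{\{1-(k+1)a\}/2}\to0$ by Lemma \ref{lem:bias}. The mixed terms are negligible by Lemma \ref{lem:var}. Therefore
\[
\sqrt n\,\alpha_n^T(\widetilde b_k-\xi^0)=W(e^\circ)+o_P(1).
\]
The linear part of $U$ is $H_\emptyset^{-1}\sum_lX_l^Te_l$. Its contribution to (\ref{eq:sigma}) is $n\alpha_n^TH_\emptyset^{-1}\alpha_n\in[c,C]$. Lemma \ref{lem:var} bounds the rest of (\ref{eq:sigma}), which proves (\ref{eq:var}).

The variance $\sigma^2$ is given by (\ref{eq:sigma}) with $\xi^0$ in place of $\hxi$. By (C3), $\log b''$ is Lipschitz on the relevant range, so $b''(x_i^T\hxi)/b''(x_i^T\xi^0)\to1$ uniformly in $i$. Since $|I|$ is bounded, $\widehat\sigma/\sigma\to1$ in probability. Lemma \ref{lem:clt} and Slutsky's theorem finish the proof.
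\end{proof}

\medskip
We turn to Theorem \ref{thm:lower}. Let $Z=(Z_1,\dots,Z_D)$ consist of $D$ column blocks, each of size $n\times q$, and let $y\in\mR^n$. A \emph{circuit} has gates $1,\dots,M$, and gate $m$ carries a value $\omega_m\in\mR^q$. The first $D$ gates are inputs, attached to $Z_1,\dots,Z_D$. Each later gate $m$ is attached to one of these blocks, which we also denote by $Z_m$, and has a set of children $\cJ_m\subset\{1,\dots,m-1\}$. Its value is
\[
\omega_m=q^{-1}Z_m^T\prod_{l\in\cJ_m}Z_l\omega_l,
\]
where an empty product is the vector of ones.

The output of the circuit is a fixed linear combination of products $\prod_{l\in\cJ}Z_l\omega_l\in\mR^n$. We require that each such product reaches any gate along at most one chain of children, and that every gate $m>D$ is reached by some product. Consequently, if the value of a gate is overwritten, the output is an affine function of the new value.

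\begin{lemma}\label{lem:decoder}
Let $\kappa>\kappa^*(\beta_0)$ and $\delta_0>0$. There are an integer $D$ and a circuit, both free of $n$, with the following property. Suppose $Z$ has i.i.d.\ $N(0,1)$ entries and $Dq/n\to\kappa$. Suppose $y$ is independent of $Z$, with i.i.d.\ entries whose moments converge to those of $Y\sim P_{\beta_0}$. Then the output $\widehat y$ for the inputs $\omega_m=Z_m^Ty/q$ satisfies $\limsup n^{-1}\E\|y-\widehat y\|^2\le\delta_0$.
\end{lemma}

\begin{proof}
\emph{A scalar recursion.} Fix $\vartheta\in(\kappa^*/\kappa,1)$ and set $\mu_0=\E Y^2$. Given $\mu_k>0$, put $v_k=\mu_k/\kappa$. Polynomials are dense in $L^2$ of a law with exponential moments. By the definition of $\kappa^*$, there is thus a polynomial $\eta_k$ with
\[
0<\mu_{k+1}:=\E\{Y-\eta_k(Y+\sqrt{v_k}G)\}^2\le\vartheta\mu_k.
\]
Choose $k_0$ with $\mu_{k_0}\le\delta_0/2$. Let $\bar\eta_k(w)=\E\eta_k(w+\sqrt{v_k}G)$. Define polynomials $a_{k,r}$ by $w-\bar\eta_k(w+w')=\sum_ra_{k,r}(w)(w')^r$. In the Hermite expansion of $w-\eta_k(w+\sqrt{v_k}G)$, the $r$th monic Hermite polynomial has coefficient $a_{k,r}(w)v_k^{r/2}$. Hence
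\begin{equation}\label{eq:se}
\mu_{k+1}=\sum_rr!\,\E a_{k,r}(Y)^2\,(\mu_k/\kappa)^r.
\end{equation}

\emph{The circuit.} For an $n\times n$ matrix $A$, define $\Phi_0(A)=0$ and
\[
\Phi_{k+1}(A)=\bar\eta_k\{\Phi_k(A)+Ay-A\Phi_k(A)\}.
\]
Then $\Phi=\Phi_{k_0}$ is a polynomial in $A$ of bounded degree. Each of its monomials is a product of vectors of the form $Ay$, or $A$ times another monomial.

Let $D$ be at least the largest degree of these monomials. There is a unique function $\Phi^\sharp(A_1,\dots,A_D)$ that is symmetric, affine in each argument, and equal to $\Phi(A)$ when all arguments equal $A$. It is the polarization of $\Phi$: in each monomial, assign distinct indices to the occurrences of $A$, and average over all assignments. Put $A_j=Z_jZ_j^T/q$ and $\widehat y=\Phi^\sharp(A_1,\dots,A_D)$. Use input gate $j$ for $A_jy$, and a new gate for every other occurrence of $A_j$. Since the indices within a monomial are distinct, this is a circuit.

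\emph{Its error.} Write $A=I+E$ and $d_k=y-\Phi_k(A)$. Then $d_0=y$ and $d_{k+1}=\sum_ra_{k,r}(y)\circ(Ed_k)^r$. Iterating gives
\[
(d_{k_0})_i=\sum_{\mathcal T}\ \sum_{\iota:\ \iota(\mathrm{root})=i}\ \prod_va_v(y_{\iota(v)})\prod_{\text{edges }vw}E_{\iota(v)\iota(w)}.
\]
Here $\mathcal T$ ranges over a finite set of ordered rooted trees of height at most $k_0$, and $\iota$ labels their vertices by $1,\dots,n$. A vertex at depth $j<k_0$ with $r$ children has $a_v=a_{k_0-1-j,r}$. At depth $k_0$, $a_v$ is the identity.

By uniqueness of polarization, $(y-\widehat y)_i$ is the same sum with distinct matrices $E_j=A_j-I$ on the edges, averaged over assignments. These matrices are independent and centered, and
\[
\E(E_j)_{ab}(E_j)_{a'b'}=q^{-1}\{1(a=a',b=b')+1(a=b',b=a')\}.
\]
Expand $\E(y-\widehat y)_i^2$ over pairs $(\mathcal T,\mathcal T')$. A term vanishes unless the two trees use the same set of indices. They then have the same number $N$ of edges, and the indices match their edges. Each matching has total weight $1/(D)_N$, where $(D)_N=D!/(D-N)!$.

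The covariance formula glues each matched pair of edges in one of two orientations, and the two roots are glued as well. The glued graph has at most $N+1$ vertices. Equality holds exactly when the gluing is an isomorphism of rooted trees. Other gluings contribute $O(n^{N-1}/q^N)=o(1)$, as do labelings that give two vertices of the glued graph the same label. Since $n/q\to D/\kappa$,
\[
\lim\E(y-\widehat y)_i^2=\sum_{(\mathcal T,\mathcal T',\text{ isomorphism})}\frac{D^N}{(D)_N}\,\kappa^{-N}\prod_{v\in\mathcal T}\E a_v(Y)^2.
\]
Without the factor $D^N/(D)_N$, this sum satisfies the recursion (\ref{eq:se}), because the $r$ children of the two roots can be matched in $r!$ ways. It therefore equals $\mu_{k_0}$. All terms are nonnegative and $N$ is bounded. It suffices to take $D$ so large that $D^N/(D)_N\le2$ in every term.
\end{proof}

\begin{lemma}\label{lem:stab}
Fix a circuit and let $q\asymp n$.
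\begin{itemize}
\item[(a)] Let $Z,Z'$ have norms at most $C\sqrt n$ and agree outside a set $I$ of rows. Let $\Delta\ge\sqrt{|I|/n}$. Suppose that $\|Z_l\omega_l\|_\infty\prec1$, $\|Z_l'\omega_l'\|_\infty\prec1$ and $\|\omega_l-\omega_l'\|\prec\Delta$ for $l\in\cJ$. Then $f=\prod_{l\in\cJ}Z_l\omega_l$ and its counterpart $f'$ satisfy $\|f-f'\|\prec\sqrt n\Delta$ and $\|Z^Tf-Z'^Tf'\|/q\prec\Delta$.
\item[(b)] Let the rows $(z_i,y_i)$ be i.i.d., with $\|z_i\|_{\psi_2}\le C$ and $|y_i|\le\log^2n$. Overwrite some gates by deterministic vectors of norm at most 2. Give the remaining inputs the values $\psi(Z_m^Ty)/q$, where $\psi$ is 2-Lipschitz and $\psi(0)=0$. Then w.o.p.\ $\|Z_m\omega_m\|_\infty\prec1$ for all $m$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) On $I$, both products are $\prec1$ entrywise. Outside $I$, change one factor at a time and use $\|Z_l(\omega_l-\omega_l')\|\prec\sqrt n\Delta$. This bounds $\|f-f'\|$. Next, $\|Z^Tf-Z'^Tf'\|\le\|Z\|\,\|f-f'\|+\|Z-Z'\|\sqrt{|I|}\,\|f'\|_\infty\prec n\Delta$.

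(b) Let $\omega_m^{(i)}$ be the value of gate $m$ after row $i$ is replaced by an independent copy. We show by induction on $m$ that, w.o.p.,
\[
\|\omega_m\|\prec1,\qquad\max_i\|\omega_m-\omega_m^{(i)}\|\prec n^{-1/2},\qquad\|Z_m\omega_m\|_\infty\prec1.
\]
For overwritten gates and inputs, the first two bounds are immediate from $\|Z\|\le C\sqrt n$. For any other gate, the induction hypothesis holds for its children in the original and the resampled arrays, which have the same law. This gives the first bound, and (a) with $I=\{i\}$ gives the second. Finally, $\omega_m^{(i)}$ is independent of $z_i$, so w.o.p.
\[
|(Z_m\omega_m)_i|\le\|\omega_m^{(i)}\|\log n+\|z_i\|\,\|\omega_m-\omega_m^{(i)}\|\prec1.\qedhere
\]
\end{proof}

We now construct the priors. Take the circuit of Lemma \ref{lem:decoder} with $\delta_0=(\delta/t_0)^2$, and put $q=\lfloor(p-2)/D\rfloor$. Let $\varepsilon=n^{-2c_1}$. Define scales $\sigma_m$ and clipping levels $L_m$ by
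\[
\sigma_m=\varepsilon^{-3},\quad L_m=\log^2n\quad(m\le D);\qquad
\sigma_m=\sigma_{m-1}^{2M+2},\quad L_m=\sigma_{m-1}^{M}\quad(m>D).
\]
Put $L=\sigma_M^{M+1}$, and fix $c_1>0$ so small that $L\le n^{1/10}$. For large $n$ we have $L_m/\sigma_m\le\varepsilon^2$ for all $m$.

Attach to each gate a hidden vector $V_m\in\mR^q$. Under a reference law $\pi$, all entries of $V=(V_1,\dots,V_M)$ are independent. For $m\le D$, an entry equals $\pm\sigma_m/\sqrt{\varepsilon q}$ with probability $\varepsilon/2$ each, and is zero otherwise. For $m>D$, it is $N(0,\sigma_m^2/q)$.

Let $Q$ be the law of a single row $(z,y)$ in which $z\sim N(0,I_{Dq})$ and, independently, $y$ follows $P_{\beta_0}$ conditioned on $|y|\le\log^2n$. Write $z^{(m)}$ for the block of $z$ attached to gate $m$. Set
\[
f_m=y\quad(m\le D),\qquad f_m=\Big[\prod_{l\in\cJ_m}V_l^Tz^{(l)}\Big]_{L_m}\quad(m>D),\qquad
\ell_V(z,y)=\sum_{m=1}^M\frac{f_m\,V_m^Tz^{(m)}}{\sigma_m^2}.
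\]
Define the joint law $\bP$ of $V$ and $\cD=(Z,y)$ by
\begin{equation}\label{eq:joint}
\bP(dV,d\cD)\ \propto\ \pi(dV)\prod_{i=1}^ne^{\ell_V(z_i,y_i)}Q(dz_i,dy_i).
\end{equation}
Given $V$, the rows are i.i.d.\ with law $Q_V\propto e^{\ell_V}Q$. Call $V$ \emph{good} if $\|V_m\|\le2\sigma_m$ for all $m$, and $\varepsilon q/2\le\|V_m\|_0\le2\varepsilon q$ for $m\le D$. Put $\theta=1/(\sigma_1\sqrt{\varepsilon q})$.

\begin{lemma}\label{lem:basic}
For large $n$, (\ref{eq:joint}) is normalizable and the following hold.
\begin{itemize}
\item[(a)] With overwhelming probability, $V$ is good and $\|Z\|\le C\sqrt n$. All moments of $\|Z\|/\sqrt n$ and of $\sqrt\varepsilon\,\|V_m\|/\sigma_m$ are bounded.
\item[(b)] For good $V$, $\|dQ_V/dQ-1\|_{L^2(Q)}\le C\varepsilon^2$. In particular, $\|z\|_{\psi_2}\le C$ under $Q_V$.
\item[(c)] With overwhelming probability, $\theta\|Z_m^Ty\|_\infty\prec\varepsilon^2$ for $m\le D$.
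\end{itemize}
\end{lemma}

\begin{proof}
We have $|\ell_V|\le\varepsilon^2\sum_m|V_m^Tz^{(m)}|/\sigma_m$. This gives the $L^2$ bound in (b), and the Cauchy--Schwarz inequality then gives the $\psi_2$ bound. By Gaussian concentration it also gives, for every $V$,
\[
\log\E_Qe^{2\ell_V}\le C\varepsilon^2\Big(1+\sum_m\|V_m\|^2/\sigma_m^2\Big).
\]
Under $\pi$, $\|V_m\|^2/\sigma_m^2$ is $\mathrm{Bin}(q,\varepsilon)/(\varepsilon q)$ or $\chi^2_q/q$. Their moment generating functions show that $\prod_ie^{\ell_V(z_i,y_i)}$ has second moment at most $e^{Cn\varepsilon^2}$ under $\pi\otimes Q^n$. Its mean is at least one by Jensen's inequality, because $\ell_V$ has mean zero under $\pi\otimes Q$. Thus
\[
\bP(\mathcal A)\le e^{Cn\varepsilon^2}\{(\pi\otimes Q^n)(\mathcal A)\}^{1/2}\quad\text{for every event }\mathcal A.
\]
Under $\pi\otimes Q^n$, the probability that $V$ is not good is at most $e^{-cn\varepsilon}$. For $r\ge C$, the events $\|Z\|>r\sqrt n$ and $\|V_m\|>r\sigma_m$, $m>D$, have probability at most $e^{-cnr^2}$. For $m\le D$ we always have $\sqrt\varepsilon\,\|V_m\|\le\sigma_m$. This proves (a).

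For (c), fix $m\le D$ and condition on $V_1,\dots,V_D$. Take a rotation of $\mR^q$ that fixes $V_m$. Applying it to the rows of $Z_m$ and to every $V_l$ attached to that block preserves (\ref{eq:joint}). Hence the part of $Z_m^Ty$ orthogonal to $V_m$ has a uniformly distributed direction. With overwhelming probability, $\|Z_m^Ty\|\prec n$ and $\|V_m\|_\infty/\|V_m\|\le(\varepsilon q/2)^{-1/2}$. Therefore $\|Z_m^Ty\|_\infty\prec n/\sqrt{\varepsilon q}$, which is (c).
\end{proof}

All vectors and matrices whose moments we take below are bounded by polynomials in $n$, $\|V\|$ and the norms of the design matrices. By Lemma \ref{lem:basic}(a), the complement of an event of overwhelming probability contributes $o(1)$ to their second moments.

Let $\psi_0(w)=\theta^{-1}\sinh(\theta w)/\{1-\varepsilon+\varepsilon\cosh(\theta w)\}$ and $\psi(w)=\psi_0([w]_{1/\theta})$. Then $\psi$ is 2-Lipschitz, and $|\psi(w)-w|\le C(\theta w)^2|w|$ for $|\theta w|\le1$.

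For $0\le m\le M$, let $F^{(m)}$ be the output of the circuit with inputs $\psi(Z_l^Ty)/q$, after gates $1,\dots,m$ are overwritten by $V_1,\dots,V_m$. The $i$th entry of $F^{(M)}$ is a function of $z_i$ and $V$ alone. Let $F_V(z_i)$ be that entry clipped at level $L$. Finally, set $t=t_0/\sqrt n$ and
\begin{equation}\label{eq:u}
\zeta_i=y_i-F_V(z_i),\qquad u=t\zeta+g,
\end{equation}
where $g\sim N(0,I_n)$ is independent of $(V,\cD)$.

\begin{lemma}\label{lem:post}
$\limsup n^{-1}\E\|\E(\zeta\mid\cD,u)\|^2\le\delta_0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:basic}, w.o.p.\ $|V_l^Tz_i^{(l)}|\prec\sigma_l$ for all $i$ and $l$. Together with part (c) of that lemma, this shows that w.o.p.\ the clipping in $f_m$, $F_V$ and $\psi$ is inactive. On that event,
\[
\zeta=(y-F^{(0)})-\sum_{m=1}^M(F^{(m)}-F^{(m-1)}).
\]

\emph{The first term.} Given a good $V$, couple each row with a row drawn from $Q$, so that they differ with probability at most $C\varepsilon^2$. This gives an array $(Z',y')\sim Q^n$ that w.o.p.\ differs from $(Z,y)$ in at most $\varepsilon n$ rows. Then $\|y-y'\|\prec\sqrt{\varepsilon n}$. By Lemma \ref{lem:basic}(c), $\|\psi(Z_m^Ty)-Z_m'^Ty'\|/q\prec\sqrt\varepsilon$ for $m\le D$.

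Let $\widehat y'$ be the output in Lemma \ref{lem:decoder} for $(Z',y')$. Lemma \ref{lem:stab}(b) applies to both arrays. Applying Lemma \ref{lem:stab}(a) gate by gate gives $\|F^{(0)}-\widehat y'\|\prec\sqrt{\varepsilon n}$ w.o.p. Hence $\limsup n^{-1}\E\|y-F^{(0)}\|^2\le\delta_0$.

\emph{The posterior.} Let $\mathbf f_m\in\mR^n$ collect the values of $f_m$ over the rows. It depends only on $\cD$ and $V_{<m}$. Let $\bQ_m$ be the reference law of $V_m$ tilted by $\exp(\sigma_m^{-2}V_m^TZ_m^T\mathbf f_m)$, and let $\overline V_m$ be its mean.

For $m>D$, we have $\bQ_m=N(Z_m^T\mathbf f_m/q,\ \sigma_m^2I/q)$. The logarithm of its normalizing constant is $\Lambda_m=\|Z_m^T\mathbf f_m\|^2/(2q\sigma_m^2)$. For $m\le D$, $\bQ_m$ is a product measure with mean $\psi_0(Z_m^Ty)/q$, and its normalizing constant depends only on $\cD$. Therefore
\[
\bP(dV\mid\cD)\ \propto\ \exp\Big(\sum_{l>D}\Lambda_l\Big)\prod_{m=1}^M\bQ_m(dV_m),\qquad0\le\Lambda_l\le C\|Z\|^2\sigma_{l-1}^{-2M-4}.
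\]
The terms $\Lambda_l$ with $l\le m$ are determined by $(\cD,V_{<m})$. So the law of $V_m$ given $(\cD,V_{<m})$ has density at most $\exp(C\|Z\|^2\sigma_m^{-2M-4})$ with respect to $\bQ_m$.

Let $\nu_m$ be the law of $V_m$ given $\mathcal G_m=(\cD,u,V_{<m})$. By (\ref{eq:u}), the conditional mutual information satisfies $I(V;u\mid\cD)\le t^2\E\|\zeta\|^2/2\le CL^2$. The chain rule gives
\[
\E\,\KL(\nu_m\|\bQ_m)\le I(V_m;u\mid\cD,V_{<m})+C\sigma_m^{-2M-4}\E\|Z\|^2\le C(L^2+n\sigma_m^{-2M-4}).
\]
Every $\bQ_m$ is sub-Gaussian with variance proxy $\sigma_m^2/(\varepsilon q)$; for $m\le D$ this is Hoeffding's lemma. Apply the Donsker--Varadhan inequality to linear functions, and use $1/\varepsilon\le\sigma_m$. This yields
\begin{equation}\label{eq:shift}
\E\|\E(V_m\mid\mathcal G_m)-\overline V_m\|^2\le\frac{2\sigma_m^2}{\varepsilon q}\,\E\,\KL(\nu_m\|\bQ_m)\le\frac{C\sigma_m^3}{n}(L^2+n\sigma_m^{-2M-4}).
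\end{equation}

\emph{The increments.} Let $\omega_m$ be the value of gate $m$ in the evaluation of $F^{(m-1)}$. When clipping is inactive, $\omega_m=\overline V_m$. Since the output is affine in each gate,
\[
F^{(m)}-F^{(m-1)}=\mathcal L_m(V_m-\omega_m),
\]
where $\omega_m$ and the matrix $\mathcal L_m$ are functions of $(\cD,V_{<m})$.

The matrix $\mathcal L_m$ is a sum over chains from gate $m$ to the output. Each summand is $Z_m$ multiplied on the left by boundedly many matrices $Z_lZ_l^T/q$ and $\diag(Z_l\omega_l)$. Each summand is homogeneous of degree zero or one in each overwritten gate. Condition on a good $V$, and apply Lemma \ref{lem:stab}(b) with the overwritten values $V_l/\sigma_m$, $l\le m$. Rescaling gives $\|\mathcal L_m\|\prec\sqrt n\,\sigma_m^M$ w.o.p.

Conditioning first on $\mathcal G_m$ and using (\ref{eq:shift}), we obtain
\[
\E\|\E(F^{(m)}-F^{(m-1)}\mid\cD,u)\|^2\prec\sigma_m^{2M+3}(L^2+n\sigma_m^{-2M-4})\le L^5+n/\sigma_m\le\sqrt n+n\varepsilon^3.
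\]
The left side is thus $o(n)$ for each $m$. The triangle inequality in $L^2$ finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
For $t'\in\{0,t\}$, let $R_{V,t'}$ be the law of a row $(z,y,u)$ in which $(z,y)\sim Q_V$ and
\[
u\mid z,y\ \sim\ N(t'\{y-F_V(z)\},1).
\]
Let $\bP_{t'}$ be the mixture of $R_{V,t'}^n$ over the marginal law of $V$ in (\ref{eq:joint}). The two mixtures give $\cD$ the same law. Under $\bP_0$, the vector $u$ is standard normal and independent of $\cD$. Under $\bP_t$, its conditional density relative to $N(0,I_n)$ is
\[
\varphi(u)=\E\{\exp(t\zeta^Tu-t^2\|\zeta\|^2/2)\mid\cD\},\qquad\text{so that}\quad\nabla\log\varphi(u)=t\,\E(\zeta\mid\cD,u).
\]
The Gaussian logarithmic Sobolev inequality \citep{gross1975} states that $\int\varphi\log\varphi\le\frac12\int\varphi\|\nabla\log\varphi\|^2$ for a density $\varphi$ relative to $N(0,I_n)$. With Lemma \ref{lem:post}, it gives $\KL(\bP_t\|\bP_0)\le t_0^2\delta_0/2+o(1)$. By Pinsker's inequality, the total variation distance between $\bP_t$ and $\bP_0$ is at most $\delta/2+o(1)$.

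It remains to replace each $R_{V,t'}$ by an exact GLM. Let $V$ be good, and put $\gamma=\sigma_1^{-2}(V_1^T,\dots,V_D^T)^T$. The event
\[
\Omega=\{|u|\le\log n,\ \ |V_m^Tz^{(m)}|\le\sigma_m\log n\text{ for all }m\}
\]
has overwhelming probability under $R_{V,t'}$. Draw $(u,z)$ from its marginal under $R_{V,t'}$, conditioned on $\Omega$. Then draw $y$ from $P_\eta$, where $\eta=\beta_0+t'u+\gamma^Tz$. Append $p-2-Dq$ independent standard normal covariates with zero coefficients. This is a GLM with $\beta_1=t'$. Let $\Pi_0$ and $\Pi_1$ be its distributions for $t'=0$ and $t'=t$, with $V$ conditioned to be good. Then (i) holds.

We have $\|\xi^0\|_0\le2+2\varepsilon Dq\le n^{1-c_1}$ and $\|\gamma\|\le C\varepsilon^3$. On $\Omega$, and for $|y|\le\log^2n$, the quantities $\eta-\beta_0$, $\ell_V$ and $t'(y-F_V)(1+|u|)$ are uniformly $o(1)$. The covariate density is therefore at most $1+o(1)$ times the standard normal density. This proves (ii) with $c=c_1$.

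The only part of $\ell_V$ that involves $y$ is $y\gamma^Tz$. So, under $R_{V,t'}$, the law of $y$ given $(u,z)$ is proportional to
\[
1(|y|\le\log^2n)\exp[-t'^2\{y-F_V(z)\}^2/2]\,P_\eta(dy).
\]
On $\Omega$, the indicator removes mass at most $Ce^{-\log^2n}$, and the exponential factor is $1+O(L^2/n)$. The squared Hellinger distance between one row of $R_{V,t'}$ and one row of the GLM is thus $O(L^4/n^2)=o(1/n)$, uniformly over good $V$. Their $n$-fold products are $o(1)$ apart in total variation. Since $V$ is good w.o.p., (iii) follows.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
If the upper limit is below one, then $\|\xi^0\|_1\le R\sqrt{s_n}=O(n^{1/2-a'})$ for some $a'>0$. Lemma \ref{lem:ball} and Theorem \ref{thm:upper} provide the intervals.

Suppose instead that $\log s_n/\log n\ge1-o(1)$ along a subsequence, and that honest root-$n$ intervals exist. Choose $0<\delta<\min\{R-|\beta_0|,(1-2r)/2\}$. There is $t_0$ such that, for large $n$, the length is at least $t_0/\sqrt n$ with probability at most $\delta$, uniformly over the class.

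Apply Theorem \ref{thm:lower} with this $t_0$ and $\delta$. Since the density of $\widetilde x$ is at most twice the standard normal density, $\|x\|_{\psi_2}$ is bounded and (\ref{eq:ball}) holds, both with absolute constants. Condition (\ref{eq:ball}) in turn bounds $\lambda_{\min}(\E xx^T)$ from below. So both priors are supported on $\mathcal M_n(s_n)$ for large $n$ in the subsequence.

Under the mixture for $\Pi_0$, the interval contains $0$ with probability at least $1-r-o(1)$. By (iii), it contains $t_0/\sqrt n$ with probability at least $1-r-\delta-o(1)$. Its length is then at least $t_0/\sqrt n$ with probability at least $1-2r-\delta-o(1)>\delta$, a contradiction.
\end{proof}

\begin{thebibliography}{}

\bibitem[Alon et~al.(1995)]{alon1995}
Alon, N., Yuster, R., and Zwick, U. (1995). Color-coding. {\em Journal of the ACM}, 42:844--856.

\bibitem[Anatolyev and S{\o}lvsten(2023)]{anatolyev2023}
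Anatolyev, S. and S{\o}lvsten, M. (2023). Testing many restrictions under heteroskedasticity. {\em Journal of Econometrics}, 236:105473.

\bibitem[Bayati et~al.(2015)]{bayati2015}
Bayati, M., Lelarge, M., and Montanari, A. (2015). Universality in polytope phase transitions and message passing algorithms. {\em The Annals of Applied Probability}, 25:753--822.

\bibitem[Bayati and Montanari(2011)]{bayati2011}
Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. {\em IEEE Transactions on Information Theory}, 57:764--785.

\bibitem[Cai and Guo(2017)]{cai2017}
Cai, T.~T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. {\em The Annals of Statistics}, 45:615--646.

\bibitem[Cai et~al.(2023)]{cai2023}
Cai, T.~T., Guo, Z., and Ma, R. (2023). Statistical inference for high-dimensional generalized linear models with binary outcomes. {\em Journal of the American Statistical Association}, 118:1319--1332.

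\bibitem[Cand\`es and Sur(2020)]{candes2020}
Cand\`es, E.~J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. {\em The Annals of Statistics}, 48:27--42.

\bibitem[Chang and Kuchibhotla(2026)]{chang2026}
Chang, W. and Kuchibhotla, A.~K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. {\em arXiv:2604.01470}.

\bibitem[Chatterjee(2009)]{chatterjee2009}
Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. {\em Probability Theory and Related Fields}, 143:1--40.

\bibitem[Chen et~al.(2024)]{chen2024}
Chen, X., Liu, L., and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. {\em arXiv:2408.06103}.

\bibitem[Donoho et~al.(2009)]{donoho2009}
Donoho, D.~L., Maleki, A., and Montanari, A. (2009). Message-passing algorithms for compressed sensing. {\em Proceedings of the National Academy of Sciences}, 106:18914--18919.

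\bibitem[Gross(1975)]{gross1975}
Gross, L. (1975). Logarithmic Sobolev inequalities. {\em American Journal of Mathematics}, 97:1061--1083.

\bibitem[Guo et~al.(2021)]{guo2021}
Guo, Z., Rakshit, P., Herman, D.~S., and Chen, J. (2021). Inference for the case probability in high-dimensional logistic regression. {\em Journal of Machine Learning Research}, 22(254):1--54.

\bibitem[Javanmard and Montanari(2014)]{javanmard2014}
Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. {\em Journal of Machine Learning Research}, 15:2869--2909.

\bibitem[Kline et~al.(2020)]{kline2020}
Kline, P., Saggio, R., and S{\o}lvsten, M. (2020). Leave-out estimation of variance components. {\em Econometrica}, 88:1859--1898.

\bibitem[Koltchinskii and Li(2023)]{koltchinskii2023}
Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. {\em arXiv preprint}.

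\bibitem[Lin et~al.(2024)]{lin2024}
Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M.~J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. {\em arXiv:2411.02909}.

\bibitem[Negahban et~al.(2012)]{negahban2012}
Negahban, S.~N., Ravikumar, P., Wainwright, M.~J., and Yu, B. (2012). A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. {\em Statistical Science}, 27:538--557.

\bibitem[Ning and Liu(2017)]{ning2017}
Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. {\em The Annals of Statistics}, 45:158--195.

\bibitem[Portnoy(1988)]{portnoy1988}
Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. {\em The Annals of Statistics}, 16:356--366.

\bibitem[Robins et~al.(2008)]{robins2008}
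Robins, J., Li, L., Tchetgen, E., and van~der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In {\em Probability and Statistics: Essays in Honor of David A. Freedman}, pages 335--421. Institute of Mathematical Statistics.

\bibitem[Rudelson and Vershynin(2009)]{rudelson2009}
Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. {\em Communications on Pure and Applied Mathematics}, 62:1707--1739.

\bibitem[Sur and Cand\`es(2019)]{sur2019}
Sur, P. and Cand\`es, E.~J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. {\em Proceedings of the National Academy of Sciences}, 116:14516--14525.

\bibitem[van~de Geer et~al.(2014)]{vdg2014}
van~de Geer, S., B\"uhlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. {\em The Annals of Statistics}, 42:1166--1202.

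\bibitem[Vazquez and Nan(2023)]{vazquez2023}
Vazquez, O. and Nan, B. (2023). Debiased lasso after sample splitting for estimation and inference in high dimensional generalized linear models. {\em arXiv:2302.14218}.

\bibitem[Vershynin(2010)]{vershynin2010}
Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. {\em arXiv:1011.3027}.

\bibitem[Xia et~al.(2020)]{xia2020}
Xia, L., Nan, B., and Li, Y. (2020). A revisit to de-biased lasso for generalized linear models. {\em arXiv:2006.12778}.

\bibitem[Xia et~al.(2021)]{xia2021}
Xia, L., Nan, B., and Li, Y. (2021). De-biased lasso for generalized linear models with a diverging number of covariates. {\em arXiv:2110.04433}.

\bibitem[Zhang and Zhang(2014)]{zhang2014}
Zhang, C.-H. and Zhang, S.~S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. {\em Journal of the Royal Statistical Society: Series B}, 76:217--242.

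\end{thebibliography}
\end{document}
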